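# Networks with Exponential-Tail Sigmoids Attain the Widths of Boundary-Degenerate Sobolev Classes in $L^p_w$ Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted Sobolev classes on the cube are approximated by feedforward networks with one hidden layer. The $r$th derivative in $x_i$ is measured after multiplication by $s_i(x)^r$, where the step weights $s_i\le1$ vary boundedly on dyadic boundary boxes and may vanish at faces, edges and corners. The activation must reproduce the exponential in a limit, as the logistic function, tanh and the Gaussian distribution function do. For Jacobi-weighted $L_p$ norms, $1\le p<\infty$, we show that $n$ units chosen independently of the target attain the order of the Kolmogorov $n$-width of every such class. In particular, the error is $O(n^{-r/d})$ whenever $1/(s_1\cdots s_d)$ is integrable. For $s_i=(1-x_i^2)^\theta$ this covers every $0\le\theta<1$, whereas Chebyshev polynomial approximation loses the rate when $\theta>1/2$.

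## 1. Introduction

A feedforward neural network with $d$ inputs, $n$ hidden units and a linear output computes

$$N(x)=\sum_{\nu=1}^n c_\nu\,\phi(w_\nu\cdot x+b_\nu),\qquad w_\nu\in\mathbb R^d,\quad b_\nu,c_\nu\in\mathbb R, \tag{1.1}$$

where $\phi$ is the activation function. For continuous nonpolynomial $\phi$, these networks are dense in the continuous functions on any compact set [1, 2]. We are concerned with the degree of approximation.

Mhaskar [3] obtained the order $n^{-r/d}$ for Sobolev classes of smoothness $r$ and smooth nonpolynomial activations. Wang, Yang and Jing [4, Theorem 3.2] gave this order on $[-1,1]^d$ with the Chebyshev weight. Both papers approximate the target by a polynomial and then the polynomial by a network. For the logistic function the exponent cannot be raised [5], although a specially constructed sigmoid does better [6]. Recent papers obtain the order $n^{-r/d}$ for ReLU$^k$ networks in a range of $r$ [7], and for smooth activations with prescribed hidden parameters [8–10].

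In these results the derivatives of the target are controlled up to the boundary. This excludes, for large $r$, such simple functions as $(1-x_1)^{1/10}$. Polynomials tolerate a factor $(1-x_i^2)^{1/2}$ for each differentiation [11], but no higher power. Stronger corner and edge singularities have been treated with deep networks [12].

In this paper we show that one hidden layer is enough for the optimal rate on such classes. We bound only $s_i^r\partial_i^rf$, where $s_1,\dots,s_d$ are arbitrary step weights satisfying the regularity condition (2.2). For activations satisfying the tail condition (E) of Section 3, and for $1\le p<\infty$, we prove that networks attain the order of the Kolmogorov width. In particular, the error is at most

$$C\left(\frac1n\int_{[-1,1]^d}\frac{dx}{s_1(x)\cdots s_d(x)}\right)^{r/d}. \tag{1.2}$$

The order $n^{-r/d}$ also holds for $p=\infty$ under slightly stronger integrability. For these activations, the theorem of [4] is contained in the case $s_i\equiv1$. We know of no earlier result of this kind for one hidden layer. We also show that neither (E) nor (2.2) can simply be dropped.

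Several ideas are borrowed. Passing from networks to exponential sums is due to Ritter [13]. Geometrically spaced scales go back to Newman [14], and tensor decompositions of singular functions are used in [15]. The de la Vallée Poussin means and the telescoping over variables are as in [3, 4]. Widths for powers of the boundary distance are classical; see [16]. The new step uses the fact that a product of exponentials in separate variables is one ridge function. This allows us to resolve each boundary box, however elongated, with a bounded number of units per degree of freedom.

## 2. Multivariate Exponential Sum Approximation

Let $Q=(-1,1)^d$, $\delta(x)=\min_i(1-|x_i|)$, and let $r\ge1$ be an integer. For $\gamma>-1$ and $1\le p<\infty$ put

$$\|f\|_{p,\omega}=\Big(\int_Q|f|^p\omega\,dx\Big)^{1/p},\qquad \omega(x)=\prod_{i=1}^d(1-x_i^2)^\gamma. \tag{2.1}$$

The Chebyshev weight is the case $\gamma=-1/2$. For $p=\infty$ we use the essential supremum.

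Measurable functions $s_1,\dots,s_d:Q\to(0,1]$ are called *regular step weights* if, for some constant $A$,

$$s_i(x)\le A\,s_i(x')\quad\text{whenever}\quad \max_l|\operatorname{artanh}x_l-\operatorname{artanh}x'_l|\le1. \tag{2.2}$$

No monotonicity or product structure is required. The class to be approximated is

$$\Psi(s)=\big\{f:\ \|f\|_{p,\omega}\le1,\quad \|s_i^r\,\partial_i^rf\|_{p,\omega}\le1,\ i=1,\dots,d\big\}, \tag{2.3}$$

with weak derivatives. For $s_i\equiv1$ and $\gamma=-1/2$ it contains the class $\Psi^{r,d}_{p,\omega}$ of [4], normalized by $M=1$. Constants $c,C>0$ depend only on $d,r,p,\gamma,A$ and the fixed parameters in the statement at hand.

We divide $(-1,1)$ into the intervals

$$I_0=[-\tfrac12,\tfrac12],\qquad I_j=[1-2^{-j},1-2^{-j-1}],\qquad I_{-j}=-I_j\quad(j\ge1).$$

Put $h_j=2^{-|j|}$ and $I_j^*=I_{j-1}\cup I_j\cup I_{j+1}$. For $\mathbf j\in\mathbb Z^d$ let $B_{\mathbf j}=\prod_iI_{j_i}$ and $B^*_{\mathbf j}=\prod_iI^*_{j_i}$, and let $s_{i\mathbf j}$ be the value of $s_i$ at the center of $B_{\mathbf j}$. On $B^*_{\mathbf j}$ we have $s_i\asymp s_{i\mathbf j}$, and $\omega$ is comparable to a constant.

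For real $m>0$ define

$$N_{i\mathbf j}(m)=\Big\lfloor\frac{m\,h_{j_i}}{s_{i\mathbf j}}\Big\rfloor,\qquad K(m)=\sum_{\mathbf j\in\mathbb Z^d}\prod_{i=1}^dN_{i\mathbf j}(m),\qquad V_\tau=\int_Q\frac{\delta(x)^{-\tau}\,dx}{s_1(x)\cdots s_d(x)}. \tag{2.4}$$

The function $K$ is nondecreasing and may be infinite. Since $\sum_{\mathbf j}\prod_i(h_{j_i}/s_{i\mathbf j})\asymp V_0$, we have

$$\lfloor m\rfloor^d\le K(m)\le Cm^dV_0,\qquad K(lm)\ge l^dK(m)\quad(l\in\mathbb N). \tag{2.5}$$

We write $[u]_E=(|E|^{-1}\int_E|u|^p)^{1/p}$, with the usual meaning for $p=\infty$.

### 2.1. Approximation of Univariate Functions

Fix $\chi\in C^\infty(\mathbb R)$ with $\chi(y)=1$ for $y\le1/2$ and $\chi(y)=0$ for $y\ge1$. For $j\ge1$ let $\chi_{\pm j}(t)=\chi(2^j(1\mp t))$. Let $P_j$ be the $L_2(I_j)$ orthogonal projection onto polynomials of degree less than $r$, extended to $L_1(I_j)$. Define

$$\begin{aligned}
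\Delta_0f&=(1-\chi_1-\chi_{-1})f+\big(\chi_1P_1f+\chi_{-1}P_{-1}f\big),\\
\Delta_jf&=(\chi_j-\chi_{j+1})f+\big(\chi_{j+1}P_{j+1}f-\chi_jP_jf\big),\qquad j\ge1,
\end{aligned} \tag{2.6}$$

and define $\Delta_{-j}$ by symmetry. Each $\Delta_jf$ is a function on all of $\mathbb R$ which depends only on $f|_{I_j^*}$. For $j\ne0$, the operator $\Delta_j$ annihilates polynomials of degree less than $r$. By telescoping, $\sum_j\Delta_jf=f$ on $(-1,1)$, and the sum is locally finite there.

Put

$$z_j(t)=e^{-2^j(1-t)}\ \ (j\ge0),\qquad z_{-j}(t)=z_j(-t)\ \ (j\ge1),\qquad a_{jk}=\max_{I_k}z_j\le1 .$$

**Lemma 2.1.** *Let $1\le p\le\infty$. For $j\in\mathbb Z$ and each integer $N\ge0$, there is a bounded linear operator*

$$U_{j,N}:L_1(I_j^*)\to\operatorname{span}\{z_j,z_j^2,\dots,z_j^N\},\qquad U_{j,0}=0,$$

*such that, for all $k\in\mathbb Z$,*

$$[\Delta_jf]_{I_k}+[U_{j,N}f]_{I_k}\le Ca_{jk}[f]_{I_j^*}, \tag{2.7}$$

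$$[(\Delta_j-U_{j,N})f]_{I_k}\le\frac{Ca_{jk}}{(N+1)^r}\Big(h_j^r[f^{(r)}]_{I_j^*}+\mathbf 1_{j=0}\,[f]_{I_0^*}\Big). \tag{2.8}$$

*Proof.* By symmetry let $j\ge0$. Write $X_0=[f]_{I_j^*}$ and $X_r=X_0+h_j^r[f^{(r)}]_{I_j^*}$. Fix $\eta\in C_c^\infty(0,2)$ equal to $1$ on $[e^{-2},1]$. Using $z=z_j(t)$ as the variable, set

$$G(z)=\eta(z)z^{-1}\Delta_jf(t),$$

and extend $G$ by zero. For $j\ge1$, $\Delta_jf$ vanishes when $z\le e^{-1}$. For $j=0$, the interval $(-1,1)$ corresponds to $e^{-2}<z<1$. Hence $\Delta_jf=z_jG(z_j)$ on $(-1,1)$ in both cases.

Split $G=G_1+G_2$ according to the two summands in (2.6). In the variable $y=2^j(1-t)=-\log z$, the cutoffs have uniformly bounded derivatives, and the polynomials have coefficients at most $CX_0$. Together with the usual bound for intermediate derivatives on an interval, this gives

$$\|G_1\|_p\le CX_0,\qquad \|G_1\|_{W_p^r}\le CX_r,\qquad \|G_2\|_{C^r}\le CX_0. \tag{2.9}$$

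Fix an even $\psi\in C_c^\infty(-1,1)$ equal to $1$ on $[-1/2,1/2]$. For $N\ge1$ and $2\pi$-periodic $F$, consider the smooth de la Vallée Poussin mean

$$W_NF(u)=\sum_l\psi(l/N)\widehat F(l)e^{ilu}.$$

By Poisson summation, its kernel is bounded by $CN(1+N|u|)^{-r-1}$ for $|u|\le\pi$. This bound and Jackson's theorem [17] give

$$\|W_NF\|_q\le C\|F\|_q,\qquad \|F-W_NF\|_q\le CN^{-r}\|F^{(r)}\|_q,\qquad 1\le q\le\infty. \tag{2.10}$$

For $F(u)=G(3\cos u)$ we have $W_NF(u)=(T_NG)(3\cos u)$, where $T_NG$ is an algebraic polynomial of degree less than $N$. The substitution is nonsingular on the support of $\eta$, so (2.9) carries over to the variable $u$. Define

$$U_{j,N}f=z_j\,(T_NG)(z_j),\qquad\text{so that}\qquad(\Delta_j-U_{j,N})f=z_j\,(G-T_NG)(z_j).$$

If $|k-j|\le2$, then $|I_k|\asymp h_j$, and $z_j(I_k)$ lies in a fixed compact subset of $(0,1]$. Thus $a_{jk}\asymp1$. Now (2.9) and (2.10) give (2.7) and

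$$[(\Delta_j-U_{j,N})f]_{I_k}\le Ca_{jk}(N+1)^{-r}X_r. \tag{2.11}$$

If $|k-j|\ge3$, then $z_j(I_k)$ has distance at least $c$ from the support of $G_1$. Indeed, for $j\ge1$ that support lies in $1/4\le y\le1$, while $y\le1/8$ or $y\ge3$ on $I_k$. For $j=0$ it lies in $|t|\le3/4$, while $|t|\ge7/8$ on $I_k$.

On $z_j(I_k)$ we therefore have $G_1=0$, and the kernel bound gives $|T_NG_1|\le CN^{-r}X_0$. Also $|G_2-T_NG_2|\le CN^{-r}X_0$, by (2.10) with $q=\infty$. So (2.7) and (2.11) hold for these $k$ too. For $N=0$, (2.11) follows from the bound for $\Delta_j$ in (2.7).

For $j=0$, (2.11) is (2.8). For $j\ge1$, both operators annihilate polynomials of degree less than $r$. After subtracting a Taylor polynomial from $f$, we have $X_r\le Ch_j^r[f^{(r)}]_{I_j^*}$, and (2.8) follows. ∎

### 2.2. Approximation of Multivariate Functions

**Theorem 2.2.** *Let $s_1,\dots,s_d$ be regular step weights and let $m>0$.*

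*(a) If $1\le p<\infty$ and $K=K(m)<\infty$, there are $w_1,\dots,w_K\in\mathbb Z^d$ and bounded linear functionals $\lambda_1,\dots,\lambda_K$ on $L_{p,\omega}$ such that*

$$\Big\|f-\sum_{\nu=1}^K\lambda_\nu(f)e^{w_\nu\cdot x}\Big\|_{p,\omega}\le Cm^{-r}\qquad\text{for all }f\in\Psi(s). \tag{2.12}$$

*(b) If $p=\infty$ and $V_\tau<\infty$ for some $\tau>0$, the same holds with some $K\le Cm^dV_\tau$.*

*Proof.* (a) Write $N_{i\mathbf j}=N_{i\mathbf j}(m)$ and form the tensor products

$$\Delta_{\mathbf j}=\bigotimes_{i=1}^d\Delta_{j_i},\qquad U_{\mathbf j}=\bigotimes_{i=1}^dU_{j_i,N_{i\mathbf j}}.$$

The range of $U_{\mathbf j}$ lies in the span of the products $\prod_iz_{j_i}(x_i)^{l_i}$ with $1\le l_i\le N_{i\mathbf j}$. Each product is a constant multiple of $e^{w\cdot x}$, where $w_i=\pm l_i2^{|j_i|}$. Hence $\sum_{\mathbf j}U_{\mathbf j}f$ has the form required in (2.12), and the error equals $\sum_{\mathbf j}(\Delta_{\mathbf j}-U_{\mathbf j})f$.

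Replacing one factor at a time, we write $\Delta_{\mathbf j}-U_{\mathbf j}$ as a sum of $d$ tensor products. The $i$th has the factor $\Delta_{j_i}-U_{j_i,N_{i\mathbf j}}$ in $x_i$, and a factor $\Delta$ or $U$ in each other variable. By Fubini's theorem we may apply (2.8) in $x_i$ and (2.7) in the other variables. We have

$$(N_{i\mathbf j}+1)^{-r}h_{j_i}^r\le m^{-r}s_{i\mathbf j}^r,\qquad h_0=1,\qquad s_{i\mathbf j}\le1 .$$

Therefore, with $a_{\mathbf{jk}}=\prod_ia_{j_ik_i}$,

$$[(\Delta_{\mathbf j}-U_{\mathbf j})f]_{B_{\mathbf k}}\le Cm^{-r}a_{\mathbf{jk}}e_{\mathbf j},\qquad e_{\mathbf j}=[f]_{B^*_{\mathbf j}}+\sum_{i=1}^d[s_i^r\partial_i^rf]_{B^*_{\mathbf j}}. \tag{2.13}$$

This includes the boxes with some $N_{i\mathbf j}=0$, for which $U_{\mathbf j}=0$.

Put $\beta=(1+\gamma)/p>0$ and $\mu_{\mathbf j}=2^{-\beta|\mathbf j|_1}$. Then

$$\|u\|_{p,\omega}^p\asymp\sum_{\mathbf k}\big(\mu_{\mathbf k}[u]_{B_{\mathbf k}}\big)^p .$$

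Since the $B^*_{\mathbf j}$ have bounded overlap, $\sum_{\mathbf j}(\mu_{\mathbf j}e_{\mathbf j})^p\le C$ for $f\in\Psi(s)$. We claim that

$$a_{\mathbf{jk}}\,\mu_{\mathbf k}/\mu_{\mathbf j}\le C2^{-\beta|\mathbf j-\mathbf k|_1}. \tag{2.14}$$

It suffices to check this for $d=1$ and $j\ge0$.

- If $k\ge j$, use $a_{jk}\le1$.
- If $0\le k<j$, the left side is at most $\exp(-2^{j-k-1})2^{\beta(j-k)}\le C2^{-\beta(j-k)}$.
- If $k<0$, it is at most $\exp(-2^j)2^{\beta(j-|k|)}\le C2^{-\beta(j+|k|)}$.

By (2.13) and (2.14), the $p$th power of the error is at most

$$Cm^{-rp}\sum_{\mathbf k}\Big(\sum_{\mathbf j}2^{-\beta|\mathbf j-\mathbf k|_1}\mu_{\mathbf j}e_{\mathbf j}\Big)^p.$$

Young's inequality on $\mathbb Z^d$ gives (2.12).

(b) For the box $\mathbf j$, replace $m$ by $m2^{\tau|\mathbf j|_1/d^2}$. Now $e_{\mathbf j}\le d+1$ and $a_{\mathbf{jk}}\le1$. So (2.13) bounds the error by

$$Cm^{-r}\sum_{\mathbf j}2^{-r\tau|\mathbf j|_1/d^2}\le Cm^{-r}.$$

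Since $2^{|\mathbf j|_1}\le\delta^{-d}$ on $B_{\mathbf j}$, the number of terms is at most

$$m^d\sum_{\mathbf j}2^{\tau|\mathbf j|_1/d}\prod_i\frac{h_{j_i}}{s_{i\mathbf j}}\le Cm^dV_\tau.\qquad ∎$$

Two features of part (a) matter below. First, a box costs exactly as many exponentials as it has cells at resolution $s_i/m$. Second, the vectors $w_\nu$ are explicit and do not depend on $f$, $r$, $p$ or $\gamma$.

## 3. Approximation by Feedforward Neural Networks

Let $F_n$ be the set of networks (1.1). Activations are always locally bounded and Borel measurable. Our assumption is the following.

**(E)** There is an integer $\kappa$ such that, on every bounded interval, $e^t$ is a uniform limit of sums $\sum_{l=1}^\kappa c_l\phi(a_lt+b_l)$.

This is a slight relaxation of Ritter's notion of a nearly exponential activation [13]. It holds in the following cases.

- For the logistic function, softplus and SiLU, $\phi(t-T)/\phi(-T)\to e^t$ as $T\to\infty$, so $\kappa=1$.
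- For the Gaussian distribution function and GELU, $\phi(t/T-T)/\phi(-T)\to e^t$, so $\kappa=1$.
- For tanh and erf, one extra constant unit gives $\kappa=2$.

For a class $\Psi$ we use the distance and the Kolmogorov width

$$\operatorname{dist}(\Psi,G,L_{p,\omega})=\sup_{f\in\Psi}\inf_{g\in G}\|f-g\|_{p,\omega},\qquad d_n(\Psi)=\inf_{\dim Y\le n}\operatorname{dist}(\Psi,Y,L_{p,\omega}).$$

Let $E_n(\Psi)$ be the infimum of the worst-case errors of networks in $F_n$ whose hidden parameters are independent of $f$ and whose output coefficients are bounded linear functionals of $f$. Both $d_n(\Psi)$ and $\operatorname{dist}(\Psi,F_n,L_{p,\omega})$ are at most $E_n(\Psi)$.

**Theorem 3.1.** *Assume (E). In either case of Theorem 2.2, $E_n(\Psi(s))\le Cm^{-r}$ whenever $n\ge\kappa K$.*

*Proof.* The numbers $\lambda_\nu(f)$ are bounded on $\Psi(s)$, and each $w_\nu\cdot x$ is bounded on $Q$. By (E), each $e^{w_\nu\cdot x}$ can be replaced by a fixed member of $F_\kappa$ with arbitrarily small uniform error. Since $\omega$ is integrable, the total change in (2.12) can be made less than $m^{-r}$ for all $f\in\Psi(s)$ at once. ∎

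To state the main result, put

$$m_n=\sup\{m>0:K(m)\le n\},\qquad \varepsilon_n=\max(1,m_n)^{-r}, \tag{3.1}$$

where $\sup\emptyset=0$. By (2.5), $m_n\le n^{1/d}+1$.

**Theorem 3.2.** *Assume (E), let $1\le p<\infty$, and let $s_1,\dots,s_d$ be regular step weights. For every $n\ge1$,*

$$c\,\varepsilon_n\le d_n(\Psi(s))\le E_n(\Psi(s))\le C\,\varepsilon_n. \tag{3.2}$$

*In particular,*

$$\operatorname{dist}(\Psi(s),F_n,L_{p,\omega})\le E_n(\Psi(s))\le C\,(V_0/n)^{r/d}, \tag{3.3}$$

*and $E_n(\Psi(s))=O(n^{-r/d})$ if and only if $V_0<\infty$. For $p=\infty$, (3.3) holds with $V_\tau$ in place of $V_0$, for any $\tau>0$.*

*Proof.* If $m_n\le1$, the zero network gives the upper bound in (3.2). Otherwise take $m=m_n/(2\kappa)$. By (2.5), $\kappa K(m)\le K(m_n/2)\le n$, and Theorem 3.1 applies.

For the lower bound take $m=\max(1,2m_n)$, so that $K(m)>n$. In every box with $\prod_iN_{i\mathbf j}(m)>0$, divide the $i$th side into $N_{i\mathbf j}(m)$ equal parts. This produces $K(m)$ cells, and a cell in $B_{\mathbf j}$ has $i$th side at least $s_{i\mathbf j}/(2m)$.

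In each cell place a rescaled copy $u_\nu$ of a fixed nonnegative smooth bump. We choose the bump to be supported in the interior, and constant and positive on the concentric cell with half the side lengths. The supports are disjoint, and $s_i$ and $\omega$ are comparable to constants on each cell. Hence every finite linear combination $u$ of the bumps satisfies

$$\|s_i^r\partial_i^ru\|_{p,\omega}\le Cm^r\|u\|_{p,\omega}. \tag{3.4}$$

Thus $\Psi(s)$ contains the ball of radius $cm^{-r}$ of an $(n+1)$-dimensional subspace. In any normed space, the $n$-width of such a ball equals its radius [18, Chapter II]. This proves (3.2).

By (2.5), $m_n\ge c(n/V_0)^{1/d}$, which gives (3.3). If $V_0=\infty$, Fatou's lemma shows that $K(m)/m^d\to\infty$. Then $m_n=o(n^{1/d})$, and so $n^{r/d}\varepsilon_n\to\infty$. For $p=\infty$, apply Theorem 3.1 with $m=c(n/V_\tau)^{1/d}$. ∎

We give two examples, for activations satisfying (E). The weights in both are regular, because $1-|t|\asymp e^{-2|\operatorname{artanh}t|}$.

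**Example 1 (degeneration normal to the faces).** Let $s_i=(1-x_i^2)^\theta$. For $0\le\theta<1$ we have $V_\tau<\infty$ when $\tau<1-\theta$. The error is therefore $O(n^{-r/d})$ for all $1\le p\le\infty$. For $\theta=1$ and $p<\infty$, $K(m)$ is infinite for large $m$, so the widths do not tend to zero.

**Example 2 (corners and edges).** Let $p<\infty$ and $0\le\ell<d$. Let $\delta_\ell(x)$ be the maximum-norm distance to the union of the $\ell$-dimensional faces, that is, the $(d-\ell)$th smallest of the numbers $1-|x_i|$. Take $s_i=\delta_\ell^\theta$ for all $i$. Then

$$E_n(\Psi(s))\asymp\begin{cases}n^{-r/d},&0\le\theta<1-\ell/d,\\ n^{-r(1-\theta)/\ell},&1-\ell/d<\theta<1.\end{cases}$$

Indeed, $|\{\delta_\ell\le t\}|\asymp t^{d-\ell}$, so $V_0<\infty$ in the first case. In the second case put $\rho=m^{-1/(1-\theta)}$. Only boxes with $\delta_\ell\ge c\rho$ contribute to $K(m)$, which gives $K(m)\le Cm^d\rho^{d-\ell-d\theta}=C\rho^{-\ell}$. For large $m$, one box with $d-\ell$ sides of size about $C\rho$ and $\ell$ sides of length $1$ gives the reverse bound.

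For logistic networks and $p<\infty$, training the hidden layer gains at most a power of $\log n$ in these examples. The next proof adapts the counting method of Maiorov and Meir [5].

**Theorem 3.3.** *Let $\phi(t)=1/(1+e^{-t})$ and $1\le p<\infty$. Suppose that the regular step weights satisfy $s_i\ge c_0\delta^\theta$ for some $c_0>0$ and $0\le\theta<1$. Then, for $n\ge2$,*

$$\operatorname{dist}(\Psi(s),F_n,L_{p,\omega})\ge c\,\varepsilon_J,\qquad J=\lceil C_1n\log n\rceil,$$

*where $C_1$ is a sufficiently large constant.*

*Proof.* Take $m=\max(1,2m_J)\le4J$ and select $J$ of the cells constructed above. If a box contains cells and $h=\min_ih_{j_i}$, then $1\le Cmh^{1-\theta}$. Its cells therefore have sides at least $ch^\theta/m\ge cm^{-1/(1-\theta)}$. So all sides exceed $8H$, where $H=cJ^{-1/(1-\theta)}$.

Normalize the bumps by $\|u_\nu\|_{p,\omega}^p=1/J$. For $\sigma\in\{\pm1\}^J$ put $f_\sigma=\sum_\nu\sigma_\nu u_\nu$. By (3.4), $cm^{-r}f_\sigma\in\Psi(s)$. It suffices to rule out that each $f_\sigma$ lies within a small constant $\zeta$ of some $N_\sigma\in F_n$.

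Suppose this happens. The cubes of the grid $H\mathbb Z^d$ that lie in the half-size cell fill a fixed fraction of each cell. In cell $\nu$ choose one such cube uniformly at random. Let $x^\nu$ be its lower corner plus a common shift $x^0$, uniform on $[0,H)^d$.

On these cubes $u_\nu^p\omega\ge c/(J\,|\text{cell}|)$. So the expected fraction of indices with $\sigma_\nu N_\sigma(x^\nu)\le0$ is at most $C\zeta^p$, which is below $1/16$ for small $\zeta$. Hence, for some choice of the points, at least half of the $\sigma$ have at most $J/8$ such indices. A Hamming ball of radius $J/8$ has at most $2^{0.6J}$ elements. Thus $F_n$ produces at least $2^{0.4J-1}$ sign vectors on these points.

At a point $x^0+Hq$ with $q\in\mathbb Z^d$ and $|q_i|\le2/H$, a network equals

$$\sum_{l=1}^n\frac{c_l}{1+\xi_l\prod_iy_{li}^{q_i}},\qquad \xi_l=e^{-w_l\cdot x^0-b_l},\quad y_{li}=e^{-Hw_{li}}.$$

After clearing positive denominators, its sign is that of a polynomial of degree at most $Cn/H$ in $(d+2)n$ variables. By Warren's theorem [19], $J$ polynomials of degree at most $D$ in $v$ variables have at most $(CDJ)^v$ sign vectors. Therefore $0.4J-1\le Cn\log J$, which is false when $C_1$ is large. ∎

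The last theorem explains why a different method and our hypotheses are needed. The proof in [4] uses the derivative conditions on $\phi$ only near one threshold. The sine function meets these conditions at $\pi/4$.

**Theorem 3.4.** *Let $\gamma=-1/2$ and $0<\theta<1$.*

*(a) Let $s_i=(1-x_i^2)^\theta$ and $1\le p<\infty$. The distance from $\Psi(s)$ to the polynomials of degree at most $m\ge1$ in each variable is at least $cm^{-2r(1-\theta)}$.*

*(b) For the same weights, $p=2$ and $\phi=\sin$, we have $\operatorname{dist}(\Psi(s),F_n,L_{2,\omega})\ge cn^{-4r(1-\theta)}$.*

*(c) Let $d\ge2$ and $p=2$, and define $\Psi(s)$ by (2.3) with $s_i=|x|_\infty^\theta$. These weights violate (2.2) at the origin, although $V_0<\infty$. For every activation, $\operatorname{dist}(\Psi(s),F_n,L_{2,\omega})\ge cn^{-2r(1-\theta)}$.*

*Proof.* For (a) and (b), let $S=\{x\in Q:1-x_1\le\rho\}$. Let $u$ be a rescaled bump in $x_1$ alone, supported where $\rho/2\le1-x_1\le\rho$, with $\|u\|_{p,\omega}=1$. Then $c\rho^{r(1-\theta)}u\in\Psi(s)$. Suppose that

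$$\|g\mathbf 1_S\|_{p,\omega}\le\tfrac12\|g\|_{p,\omega}. \tag{3.5}$$

Since $u=0$ off $S$, we get $\|g\|_{p,\omega}\le2\|u-g\|_{p,\omega}$, and hence $\|u-g\|_{p,\omega}\ge1/3$.

For a univariate polynomial $P$ of degree at most $m$, the trigonometric Nikolskii inequality [17] gives $\|P\|_\infty\le Cm^{1/p}\|P\|_{p,\omega}$. The interval $[1-\rho,1]$ has Chebyshev measure $O(\rho^{1/2})$. Applying this on lines in the $x_1$ direction gives (3.5) with $\rho=cm^{-2}$, and proves (a).

A sum $T$ of $D$ exponentials $e^{i\lambda t}$ with real frequencies satisfies $\|T\|_{L_\infty[-1,1]}\le CD\|T\|_{L_2[-1,1]}$ [20, 21]. On each line a sine network is such a sum with $D\le2n$. Since the Chebyshev weight is at least $1$, (3.5) holds with $\rho=cn^{-4}$. This proves (b).

For (c), put $h=1/(8n)$ and $\rho=1/(32n^2)$. Let $u$ be a rescaled bump supported in $|x|\le\rho$, with $\|u\|_{L_2}=1$. Again $c\rho^{r(1-\theta)}u\in\Psi(s)$.

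Given a network $N$ as in (1.1), choose unit vectors $v_\nu\perp w_\nu$. Let $A_\nu$ be averaging over the segment $[-hv_\nu,hv_\nu]$, applied twice. It fixes the $\nu$th unit, and its Fourier multiplier lies in $[0,1]$. Its kernel on the line $\mathbb Rv_\nu$ has density at most $1/(2h)$, so $\langle A_\nu u,u\rangle\le2\rho/h$.

The operators $A_\nu$ commute and are self-adjoint. Hence $g=\prod_\nu(I-A_\nu)u$ is orthogonal to $N$. It is supported in $|x|\le1/2$ and has $L_2$ norm at most $1$. By Plancherel's theorem,

$$\langle g,u-N\rangle=\langle g,u\rangle\ge1-\sum_\nu\langle A_\nu u,u\rangle\ge1-\frac{2n\rho}{h}=\frac12.$$

Thus $\|u-N\|_{2,\omega}\ge1/2$, which proves (c). ∎

In Example 1, therefore, the polynomial spaces of dimension $n\asymp m^d$ used in [3, 4] give at best the order $n^{-2r(1-\theta)/d}$. This is worse than (3.3) for every $\theta>1/2$, and its exponent tends to zero as $\theta\to1$. For $\theta$ near $1$, parts (b) and (c) show that (3.3) can fail without (E) or without (2.2).

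## 4. Conclusion

For activations satisfying (E) and $1\le p<\infty$, networks with one fixed hidden layer attain the order of the Kolmogorov width for all regular step weights on the cube. They keep the order $n^{-r/d}$ exactly when $1/(s_1\cdots s_d)$ is integrable. For step weights $(1-x_i^2)^\theta$, this extends the admissible range from $\theta=0$ in [4], and $\theta\le1/2$ for polynomials, to the full range $\theta<1$.

We have not bounded the output coefficients, which may be very large. For $p=\infty$ we have proved only an upper bound. Sigmoids with algebraic tails, such as the arctangent, are not treated, and a logarithmic gap remains for logistic networks with trained hidden parameters.
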